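# On the undecidability of second-order stability of equality constraints and the termination of spatial branch-and-bound algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial branch-and-bound algorithm that knows a problem only through outward-rounded enclosures of derivatives up to order $k$ can report a valid upper bound only if feasibility survives all $C^k$-small perturbations. For inequality constraints, this kind of stability is captured by restriction of the right-hand side. For an isolated solution of $n$ equations in $n$ variables and $k\le1$, it is captured by the Brouwer degree. We prove that no computable criterion exists for any finite $k\ge2$. It is undecidable whether the unique zero in a box of a rational polynomial map $\mathbb R^n\to\mathbb R^n$ is $C^k$-stable, where $n$ is part of the input. Consequently, every valid algorithm of this kind fails to find a finite upper bound on infinitely many polynomial problems with a single feasible point, although each of them is solved by another such algorithm that uses only derivatives up to order two.

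**Keywords** global optimization · branch-and-bound · upper bounding procedure · feasibility verification · Brouwer degree · undecidability

**Mathematics Subject Classification** 90C26 · 65G20 · 03D35

## 1 Introduction

This article concerns the termination of spatial branch-and-bound algorithms for problems

$$P(B):\quad \min_{x\in B} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i\in I,\qquad h(x)=0,$$

with a box $B\subset\mathbb R^n$, a finite set $I$ and $h:B\to\mathbb R^m$. The minimal value is denoted by $v^*$, with $v^*=+\infty$ for infeasible problems. Convergent lower bounds for $v^*$ are readily available. An upper bound, in contrast, requires a proof that a feasible point exists.

Interval methods for such proofs are given in [6, 12]. Upper bounding procedures that converge under constraint qualifications are developed in [14] for inequalities, in [10] for equations and in [9] for both. For inequality constraints, Kirst and Füllner [13] only need Slater points near the minimizers. Their method restricts the right-hand sides to $g_i(x)\le-\delta$, which is the worst perturbation of size $\delta$. Their assumption is therefore close to stability of $v^*$ under perturbations, a property without which no enclosure-based algorithm can terminate. It is natural to ask whether stability also suffices for equality constraints.

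For uniformly small perturbations, much is known. Franek, Ratschan and Zgliczynski [8] show that the Brouwer degree verifies every robustly solvable system with $m=n$. They also show that no algorithm does this for arbitrary underdetermined systems. The latter result rests on an undecidability theorem of Franek and Krčál [7], derived from [3], which needs an odd number $m\ge3$ of equations on a domain of dimension at least $2m-2$. Square systems are the well-behaved case of this theory.

Solvers, however, also enclose derivatives, for instance Hessians in the $\alpha$BB method [1]. For them the relevant perturbations are the $C^k$-small ones. Whether an isolated zero can be removed with control of derivatives is an old question in differential topology; see Simon and Titus [18], Anker [2], and Coffman and Lebl [4].

We prove the following for every finite $k\ge2$.

- It is undecidable whether the unique zero in $[-1,1]^n$ of a rational polynomial map $h:\mathbb R^n\to\mathbb R^n$ survives all $C^k$-small perturbations (Theorem 9). Thus no computable invariant can take over the role of the degree.
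- No valid algorithm based on outward-rounded enclosures of order at most $k$ terminates on all $C^2$-stable problems of this form. Every such algorithm can be strictly improved (Corollary 10).

The bound $k\ge2$ is sharp. In both statements the dimension $n$ is unbounded.

The obstruction in [3, 7] comes from homotopy groups of spheres and is absent for square systems. We use a different mechanism, in which the Hessians force every zero-free perturbation to trace a computation of a counter program.

Section 2 introduces the model of computation. In Sect. 3 we construct the equality constraints, and in Sect. 4 we prove the main results. The assumptions are discussed in Sect. 5, and Sect. 6 contains final remarks.

We write $DH$ for the Jacobian of $H$ and identify $\mathbb C$ with $\mathbb R^2$. Throughout, $\chi:[0,\infty)\to[0,1]$ is a fixed smooth function with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$.

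## 2 Preliminaries and assumptions

### 2.1 Bounding procedures and stability

An *enclosure procedure* for a continuous function assigns to every rational sub-box of $B$ with non-empty interior a rational open interval that contains the range of the function on that box. The interval lengths must tend to zero uniformly with the box size. Openness models outward rounding. For rational polynomials, interval arithmetic widened by the longest edge length is a computable example.

**Definition 1** A *method of order $k$* is an algorithm that receives the dimensions and the rational box $B$. It accesses $f$, $g_i$, $h$ and their derivatives up to order $k$ only through enclosure procedures. It is *valid* if every upper bound it reports is at least $v^*$, for all polynomial problems and all enclosure procedures.

The rules for branching, box selection and verification are unrestricted.

**Definition 2** Let $h\in C^k(B,\mathbb R^n)$ have exactly one zero in $B$. This zero is *$C^k$-stable* if all maps in some $C^k$-neighborhood of $h$ have a zero in $B$. Otherwise it is *$C^k$-removable*.

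Zeros of nearby maps are close to the zero of $h$. For $I=\emptyset$, stability is therefore equivalent to continuity of $v^*$ under $C^k$-small perturbations. A $C^2$-stable zero of a smooth map is $C^k$-stable for every $k\ge2$.

The following observation is the argument of [8, Sect. 8], with derivatives included.

**Lemma 1** *Let $P(B)$ be polynomial, with $I=\emptyset$, $m=n$ and one feasible point. If a valid method of order $k$ reports a finite upper bound, then this point is a $C^k$-stable zero of $h$.*

*Proof* The method has received finitely many open intervals. They remain correct for all maps in a $C^k$-neighborhood of $h$. If this neighborhood contained a zero-free map, it would contain a zero-free polynomial map. With suitable enclosure procedures, the method would report the same bound for that infeasible problem. □

### 2.2 Counter programs

Whether a deterministic two-counter program $\Pi$ halts when started with empty counters is undecidable [16]. The non-halting programs are therefore not recursively enumerable.

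We need a reversible form of this fact. A *counter graph* is a finite directed multigraph whose arcs carry labels $\mathrm{inc}_j$ or $\mathrm{test}_j$ with $j\in\{1,-1\}$. A walk may use arcs in both directions and acts on registers $(r_1,r_{-1})\in\mathbb Z^2$. An arc $\mathrm{inc}_j$ adds $1$ to $r_j$ when used forwards and subtracts $1$ when used backwards. An arc $\mathrm{test}_j$ may be used only if $r_j=0$.

The next lemma combines standard ideas from [5, 16, 17].

**Lemma 2** *From $\Pi$ one can compute a counter graph with a node $q_0$ such that $\Pi$ halts if and only if some closed walk at $q_0$ takes $(r_1,r_{-1})$ from $(1,0)$ to $(0,0)$.*

*Proof* Encode the counters as the exponents of $2$ and $3$ in an integer $X$, and let $q_0$ be the initial state. The instructions become rules
$$(q,aj+b)\to(q',a'j+b'),\qquad j\in\mathbb Z,$$
with $a\ne0$. For $p\in\{2,3\}$, an increment is $(q,j)\to(q',pj)$. A conditional decrement consists of $(q,pj)\to(q',j)$ and $(q,pj+b)\to(q'',pj+b)$ for $0<b<p$. Add the rule $(q_{\rm halt},j)\to(q_0,0)$, and let $\sim$ be the equivalence relation generated by all rules.

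If $\Pi$ halts, then $(q_0,1)\sim(q_0,0)$. Exactly one rule applies to each pair $(q,X)$. Hence the pairs with $X>0$ from which $q_{\rm halt}$ is never reached form a set that is closed under the rules in both directions. This proves the converse.

For each rule, join $q$ to $q'$ by the following chain:

1. test $r_{-1}=0$ and subtract $b$ from $r_1$;
2. pass a node carrying a cycle that adds $(-a,a')$ to the registers;
3. test $r_1=0$;
4. pass a node carrying a cycle that adds $(1,-1)$;
5. test $r_{-1}=0$ and add $b'$ to $r_1$.

Every application of the rule is realized by a walk through this chain. Conversely, a walk that enters the chain with $r_{-1}=0$ can leave it, at either end, only with $r_{-1}=0$ and at an equivalent pair. □

## 3 Incorporation of a counter program into equality constraints

Fix $k\ge2$ and a program $\Pi$. We write $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$ and construct a polynomial map
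$$h(s,z)=Q(z)+O(s^{k+1})$$
with $Q:\mathbb R^{n-1}\to\mathbb R^n$ homogeneous and quadratic.

For each small $s$, a $C^2$-small perturbation of $h$ is, at every scale in $z$, close to $Q$ plus an affine map. It thus defines a path in a finite-dimensional space, with $s$ as time. We arrange that the path of a zero-free perturbation cannot leave a prescribed family of quadratic maps. Along this family, winding numbers behave like the registers of Lemma 2. Confining a system to a designed family is similar in spirit to universality theorems for linkages [11], although we use no results from that theory.

### 3.1 Winding numbers as registers

Subdivide each arc of the counter graph into four edges. This gives a simple triangle-free graph with $d\ge4$ nodes. For $\tau\in\mathbb R^d$ put
$$\pi(\tau)=(|\tau|^2-1)^2+\sum_{l\ne l'\text{ non-adjacent}}\tau_l^2\tau_{l'}^2,\qquad T=\pi^{-1}(0).$$
The set $T$ is a finite union of circles, and $\tau\mapsto(\tau_l^2)_l$ maps it onto the graph. Let $\tau^0$ be the unit vector of $q_0$.

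We define $\alpha(\tau)\in\mathbb C$ and $\beta_{\pm1}(\tau)\in\mathbb R$ as linear functions of the $\tau_l^2$ by prescribing their values at the nodes.

- Along an arc $\mathrm{inc}_j$, $\alpha$ takes the values $\mathrm i,\ -\mathrm i,\ j-\mathrm i,\ j+\mathrm i,\ \mathrm i$.
- Along an arc $\mathrm{test}_j$, $\beta_j$ takes the values $0,1,1,1,0$.
- All remaining values are $\alpha=\mathrm i$ and $\beta_j=0$.

For real $\eta$, let $F^\eta(\tau,w)$ be the monic polynomial in $w$ with the five roots
$$\alpha(\tau),\quad -1+\mathrm i\beta_{-1}(\tau)+\mathrm i\eta^2,\quad -\mathrm i\eta,\quad 1+\mathrm i\beta_1(\tau)+\mathrm i\eta,\quad 2+\mathrm i\pi(\tau)-\mathrm i\eta^2 .$$
For real $w$ put $M^\eta=|F^\eta|^{2k}F^\eta$. We abbreviate $F=F^0$, $M=M^0$ and $W=[-\frac32,\frac52]$.

**Lemma 3** *There are $\pi_0\in(0,1)$ and $\delta_0>0$ such that the following holds for all sufficiently small $\eta>0$.*

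*(a) Let $\tau(\sigma)$, $\sigma\in[0,1]$, be a continuous path with $\pi(\tau(\sigma))\le\pi_0$. Let $\widetilde M:[0,1]\times W\to\mathbb C\setminus\{0\}$ be continuous and within $\delta_0$ of $M(\tau(\sigma),w)$. If $\tau(0)=\tau^0$ and $\widetilde M(0,\cdot)=M^{-\eta}(\tau^0,\cdot)$, then $\pi(\tau(\sigma))<\pi_0$ throughout. If also $\tau(1)=\tau^0$ and $\widetilde M(1,\cdot)=M^{\eta}(\tau^0,\cdot)$, then $\Pi$ halts.*

*(b) If $\Pi$ halts, there is a smooth path $(\tau,b):[-1,1]\to T\times[-1,1]$, independent of $\eta$ and equal to $(\tau^0,\pm1)$ near $\pm1$, with the following property. The function $M^{\eta b(\sigma)}(\tau(\sigma),w)$ can be made zero-free on $[-1,1]\times\mathbb R$ by a smooth correction with compact support in $(-1,1)\times\mathbb R$ and arbitrarily small $C^k$-norm.*

*Proof* (a) For $j\in\{-1,0,1,2\}$ let $W_j=[j-\frac12,j+\frac12]$, and let $\Gamma_j$ be the lower semicircle with diameter $W_j$. Orient both from left to right. Let $r_j(\sigma)$ be the integer nearest to
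$$\frac1{2\pi}\Big(\operatorname{Var}_{\Gamma_j}\arg F(\tau(\sigma),\cdot)-\operatorname{Var}_{W_j}\arg\widetilde M(\sigma,\cdot)\Big),\tag{1}$$
where $\operatorname{Var}$ denotes the net change.

For $\tau$ near $T$, $F$ does not vanish at the endpoints of $W_j$. For small $\pi_0$ and $\delta_0$, expression (1) is therefore close to an integer whenever no root lies on $\Gamma_j$. The register $r_j$ changes only when a root crosses $\Gamma_j$. It increases by one when the root enters the half-disc and decreases by one when it leaves. The argument principle gives
$$(r_{-1},r_0,r_1,r_2)=\begin{cases}(0,0,1,1)&\text{for }M^{-\eta}(\tau^0,\cdot),\\(0,1,0,1)&\text{for }M^{\eta}(\tau^0,\cdot).\end{cases}\tag{2}$$

No root crosses $\Gamma_2$, so $r_2=1$ throughout. On the compact set $\{\pi=\pi_0\}$, $F$ has no root in the closed half-disc below $W_2$. If $\delta_0$ is small relative to $\pi_0$, this gives $r_2=0$ there. Hence that set is never reached.

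A neighborhood of $T$ retracts onto $T$. For small $\pi_0$ we may therefore assume that the path lies in $T$, at the price of a small additional error. Traversing an arc $\mathrm{inc}_j$ forwards increases $r_j$ and decreases $r_0$ by one. Along an arc $\mathrm{test}_j$ the registers are constant. At its midpoint the closed half-disc below $W_j$ contains no root, so $r_j=0$. Incomplete traversals have no net effect. The path thus yields a walk in the counter graph, and $\Pi$ halts by (2) and Lemma 2.

(b) Let $\tau(\sigma)$ follow the walk of Lemma 2 for $|\sigma|\le\frac12$ and equal $\tau^0$ otherwise. Let $b$ be nondecreasing and vanish exactly on $[-\frac12,\frac12]$. The zeros of $\widehat F(\sigma,w)=F^{\eta b(\sigma)}(\tau(\sigma),w)$ lie on the four lines $w=j$. On each of the five complementary strips choose a continuous argument $\vartheta$ of $\widehat F$, so that the choices fit together at $\sigma=-1$.

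Define registers by (1), using $\widehat F$ on $\Gamma_j$ and $\vartheta(\sigma,j+\frac12)-\vartheta(\sigma,j-\frac12)$ as the second term. They start with the first values in (2) and follow the walk. They end with the second values, since $r_2$ and $r_{-1}+r_0+r_1$ are preserved by every arc.

At a point $(\sigma,j)$ with $\widehat F\neq0$, the arguments on the two sides agree exactly if $r_j$ equals the number of roots in the half-disc. Such points occur only during tests and for $|\sigma|>\frac12$, and in both cases the equality holds. Thus $\vartheta$ is a smooth argument on all of $\{\widehat F\ne0\}$.

Now consider
$$\chi\big(|\widehat F|/\varepsilon\big)\,|\widehat F|^{2k}\widehat F+\varepsilon'\big(1-\chi(|\widehat F|/\varepsilon)\big)\exp\!\big(\mathrm i\,\chi(2|\widehat F|/\varepsilon)\,\vartheta\big).$$
Where $|\widehat F|\ge\varepsilon$, this is a positive multiple of $\widehat F$. Elsewhere it has modulus $\varepsilon'$. The first summand differs from $|\widehat F|^{2k}\widehat F$ by $O(\varepsilon^{k+1})$ in $C^k$. It remains to choose $\varepsilon$ and then $\varepsilon'$ small. □

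### 3.2 A quadratic lifting

We express $M$ by quadratic equations. Let $\xi\in\mathbb R^\mu$ consist of $d$ coordinates for $\tau$, the coordinate $w$, auxiliary coordinates for monomials in $(\tau,w)$, and one slack coordinate. Define $S:\mathbb R^\mu\to\mathbb R^{\mu+1}$ by the following rows:

- the first $d$ rows are $\xi_1,\dots,\xi_d$;
- each auxiliary coordinate has a row stating that it is a product of two earlier coordinates;
- one row is $|\xi|^2-R^2$;
- two affine *output rows* express $M$ in terms of the monomials.

Choose $R$ so large that the slack can be taken positive whenever $|\tau|\le2$ and $w\in W$.

Next let $p=(\xi,A)$ with $A\in\mathbb R^{(\mu+1)\times\mu}$, and put $\bar\xi=\xi+K_1(1,\dots,1)^\top$. Define
$$\Phi(p)=\Big(S(\xi)+A\bar\xi,\ \big(A_{ij}^2-A_{ij}\big)_{i,j}\Big).$$
This map has one more component than variables. We write $e_1,\dots,e_d$ for the unit vectors of its first $d$ rows and $e_{ij}$ for that of the row $A_{ij}^2-A_{ij}$. The unit vector of the variable $A_{ij}$ is $E_{ij}$.

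If $\Phi(p)=(\tau,0)$ with $|\tau|\le2$, then $A$ is a 0–1 matrix, and the row containing $|\xi|^2$ gives $|\xi|\le R+\mu$. For $A\neq0$, some row then contains a term of size at least $K_1$, while all other terms are bounded independently of $K_1$. We fix $K_1$ so large that $A=0$ follows, even if the output rows are changed by at most $1$ for $|w|\le R+\mu$.

On the affine spaces $\Lambda_{ij}=\{p\mid\bar\xi_j=0,\ A_{ij}=\frac12\}$ we have
$$\Phi(p+tE_{ij})=\Phi(p)+t^2e_{ij}.\tag{3}$$
Call $p\in\Lambda_{ij}$ *regular* if $J=DS(\xi)+A$ has rank $\mu$ and no other entry of $A$ equals $\frac12$. Then the kernel of $D\Phi(p)$ is spanned by $E_{ij}$. Up to scaling, exactly one covector $\lambda(p)$ annihilates both $e_{ij}$ and the image of $D\Phi(p)$. If $\kappa$ is the vector of signed maximal minors of $J$, it acts on $G=(G^S,(G_{i'j'}))$ by
$$\lambda(p)G=\kappa\cdot G^S-\sum_{(i',j')\ne(i,j)}\frac{\kappa_{i'}\,\bar\xi_{j'}\,G_{i'j'}}{2A_{i'j'}-1}.\tag{4}$$

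**Lemma 4** *If an affine map $G$ satisfies $\lambda(p)G(p)=0$ at all regular points of all $\Lambda_{ij}$, then $G=D\Phi(\cdot)v$ for a constant vector $v$.*

*Proof* Let $j'\ne j$. Multiply (4) by $2A_{i'j'}-1$ and let $A_{i'j'}\to\frac12$. The factor $\kappa_{i'}\bar\xi_{j'}$ does not vanish identically on $\Lambda_{ij}\cap\{A_{i'j'}=\frac12\}$, so $G_{i'j'}$ does. Hence $G_{i'j'}$ is a linear combination of $2A_{i'j'}-1$, $\bar\xi_j$ and $2A_{ij}-1$. Using two different values of $j$, we see that it is a multiple of $2A_{i'j'}-1$. After subtracting a map $D\Phi(\cdot)v$, all $G_{i'j'}$ vanish.

In the affine coordinates $(\xi,J)$, write $G^S=g(\xi)+L(J)$ with $L$ linear. We have $\det[J\,|\,G^S]=0$ on $\Lambda_{ij}$, where all entries of $J$ except $J_{ij}$ are free. The terms of highest degree in these entries show that $\det[J\,|\,L(J)]$ vanishes for $J_{ij}=0$. This form of degree $\mu+1$ is thus divisible by all $\mu(\mu+1)$ entries of $J$, so it is zero.

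By density of the matrices of rank $\mu$, it follows that $c^\top L(J)=0$ whenever $c^\top J=0$. Taking unit vectors for $c$ shows that $L_i(J)$ is the product of row $i$ of $J$ with a vector $v_i$. Taking differences of unit vectors shows that the $v_i$ coincide. Hence $L(J)=Jv$.

Finally, $\kappa\cdot g(\xi)=0$ on $\Lambda_{ij}$. The minors are linearly independent polynomials in the free entries, so $g$ vanishes on every hyperplane $\bar\xi_j=0$. Thus $g=0$. □

### 3.3 A rigid family of quadratic maps

We use a second graph. Its *main part* is a chain of one pentagon and many hexagons. Consecutive polygons are joined by single edges, and no two of these edges share a vertex. We add $d$ further hexagons. The $l$-th of them is joined at a vertex $a_l$, by the $l$-th *machine edge*, to a vertex of degree two in the main part. Different machine edges end in different hexagons. All other edges are *guard edges*. Every vertex has degree two or three, and there are no cycles of length less than five. Let $a_0$ be a vertex of the main part.

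Each guard edge is assigned one of the spaces $\Lambda_{ij}$. Distinguish one edge in every main hexagon, and let $D_0$ be the dimension of the space of affine maps in Lemma 4. Each $\Lambda_{ij}$ is assigned to $D_0+4$ distinguished edges, which fixes the number of hexagons. All other guard edges are assigned $\Lambda_{11}$.

For each guard edge $ab$ we shall choose a regular point $p_{ab}$ of its space, within a fixed open ball that meets all $\Lambda_{ij}$. Let $\lambda_{ab}=\lambda(p_{ab})$ and $\bar e=e_1+\dots+e_d$. For a large constant $K$ put
$$c_{ab}=\begin{cases}-\Phi(p_{ab})-K\bar e&\text{for a guard edge},\\-Ke_l&\text{for the $l$-th machine edge}.\end{cases}$$
For $|\tau|\le2$ let $\theta_a=1$ on the main part. On the $l$-th additional hexagon let $\theta_a$ alternate between $1+\tau_l/K$ and its reciprocal, with the first value at $a_l$.

With one variable $y_a$ for each vertex and $z=(y,p)$, define
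$$H_\tau(z)=\Big(\big(y_a(y_a-\theta_a)\big)_a,\ \ \Phi(p)+K\bar e+\sum_{\text{edges }ab}c_{ab}\,y_ay_b\Big).$$
This is a quadratic map $\mathbb R^{n-1}\to\mathbb R^n$ for a suitable $n$. Its homogeneous quadratic part $Q$ does not depend on $\tau$. The rows containing $y_a^2$, $A_{ij}^2$ and $|\xi|^2$ show that $Q(z)=0$ only for $z=0$. In particular, $v\mapsto DQ(v)$ is injective.

The zeros of the first block are the points $y^Y$, where $Y$ is a set of vertices, $y^Y_a=\theta_a$ on $Y$ and $y^Y_a=0$ elsewhere. There are three cases.

- $Y$ is a *guard set* if it spans exactly one edge $ab$, and this is a guard edge. The second block is then $\Phi(p)-\Phi(p_{ab})$.
- $Y$ is a *machine set* if it spans exactly the machine edges. The second block is then $\Phi(p)-(\tau,0)$. The endpoints of the machine edges form such a set.
- Otherwise the second block is $\Phi(p)+K\nu+O(1)$, with a nonzero integer combination $\nu$ of $e_1,\dots,e_d$.

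In the third case, the rows after the first $d$ bound any zero $p$ independently of $K$. We fix $K>2$ so large that this case yields no zeros. We also require that $\lambda(p)(\Phi(p)+K\bar e)$ does not vanish identically on any $\Lambda_{ij}$. This excludes only finitely many $K$, because $\lambda(p)\bar e\not\equiv0$ there. Put
$$\varphi(p,G)=-\frac{\lambda(p)G(p)}{\lambda(p)(\Phi(p)+K\bar e)}.$$

We now choose rational points $p_{ab}$ with the following properties.

- **(G1)** We have $\lambda_{ab}c_{ab}\ne0$. The projections of any six guard vectors $c_{ab}$ to the rows $e_{ij}$, together with any one $e_{ij}$, are linearly independent.
- **(G2)** For any two vertices, the equations $\lambda_{ab}G(p_{ab})=0$ for the guard edges at distance at least two from both imply $G=D\Phi(\cdot)v$, for affine $G$.
- **(G3)** If $G$ is affine and the alternating sum of $\varphi(p_{ab},G)$ around every main hexagon is zero, then $\varphi(p,G)$ has one common value at all regular points where it is defined.

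Each property is a maximal-rank condition that holds for some choice of points. For (G1), all but one entry of $A$ is free on each $\Lambda_{ij}$. For (G2), use Lemma 4 and note that two vertices exclude at most four hexagons. For (G3), give all undistinguished edges the same point $p^0$. The alternating sums are then $\varphi(p_{ab},G)-\varphi(p^0,G)$, with $p_{ab}$ arbitrary. Hence all three properties hold on a non-empty Zariski open set of choices.

For a guard set $Y$ with edge $ab$, put $z_Y=(y^Y,p_{ab})$. Let $\omega_Y$ be the unique covector that equals $\lambda_{ab}$ on the second block and annihilates the image of $DH_\tau(z_Y)$.

The span of the matrices $DH_\tau(0)$ contains no $DQ(v)$ with $v\ne0$. Indeed, suppose that $DQ(v)$ lies in this span. The $y$-columns of the second block and (G1) give $v_y=0$. The diagonal entry at $a_0$ then shows that the coefficients of the combination sum to zero, and so $v_p=0$. We can therefore fix a linear map $\ell$ with
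$$\ell(DQ(v))=v,\qquad \ell(DH_\tau(0))=0\quad\text{for all }v,\tau .$$
An affine map $G:\mathbb R^{n-1}\to\mathbb R^n$ is *normalized* if $\ell(DG)=0$ and $\partial G_a/\partial y_a=0$ for $a=a_0,\dots,a_d$.

**Lemma 5** *Let $|\tau|\le2$. If a normalized affine map $G$ satisfies $\omega_YG(z_Y)=0$ for all guard sets $Y$, then $G=0$.*

*Proof* Call a map *trivial* if it is a linear combination of the translation fields $DH_\tau(\cdot)v$, the scaling field $2H_\tau(z)-DH_\tau(z)z$, and the maps $\partial H_\tau/\partial\tau_l$. Trivial maps are affine and satisfy the equations of the lemma, since $H_\tau(z_Y)=0$ for all $\tau$.

A normalized trivial map is zero. The condition on $\ell$ removes the translation, the vertex $a_0$ removes the scaling, and $a_1,\dots,a_d$ remove the rest. It thus suffices to show that every affine solution $G=((G_a)_a,G^\Phi)$ is trivial.

After rescaling the variables $y_a$ and their rows, we may assume $\theta_a=1$. This only multiplies the machine vectors by positive numbers. The equation for a guard set $Y$ with edge $a'b'$ reads
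$$\lambda_{a'b'}\Big(G^\Phi(z_Y)+\sum_{a\in Y}\sum_{u\sim a}c_{ua}(1-2y^Y_u)\,G_u(z_Y)\Big)=0,\tag{5}$$
where $\sim$ denotes adjacency.

*Step 1.* Put $\gamma_{ub}=\partial G_u/\partial y_b$. Let $a\ne b$ be non-adjacent, and let $a'b'$ be a guard edge at distance at least two from both. Add to $\{a',b'\}$ each of the four subsets of $\{a,b\}$. The mixed second difference of (5) gives
$$\lambda_{a'b'}\Big(\sum_{u\sim a}c_{ua}\gamma_{ub}+\sum_{u\sim b}c_{ub}\gamma_{ua}\Big)=0.$$
By (G2), the constant vector in parentheses equals $D\Phi(\cdot)v$. This forces $v=0$, so the vector is zero. The edge vectors involved are linearly independent by (G1). Hence $\gamma_{ub}=0$ for all $u\sim a$.

There are no cycles of length three or four. Every $u\ne b$ therefore has a neighbor that is distinct from and non-adjacent to $b$. We conclude that $G_u=\gamma_uy_u+\psi_u(p)$ with affine $\psi_u$.

*Step 2.* Put $g_a=\partial G^\Phi/\partial y_a$. Taking first differences in (5) and using (G2), we obtain for each $a$ a vector $v=(v_\xi,v_A)$ with
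$$g_a+\sum_{u\sim a}c_{ua}\psi_u(p)=D\Phi(p)v .$$
The linear part of the left side takes values in the span of at most three edge vectors. If $v_\xi\ne0$, the term $Av_\xi$ gives the right side rank at least $\mu+1>3$. If $v_\xi=0$ and $(v_A)_{ij}\ne0$, the image of its linear part contains $e_{ij}$, contrary to (G1). Thus $v=0$.

It follows that all $\psi_u$ are constant and $g_a=-\sum_{u\sim a}c_{ua}\psi_u$. After subtracting a translation field in the $y$-directions, we have $G=((\gamma_ay_a)_a,G^0(p))$.

*Step 3.* For $Y=\{a,b\}$, equation (5) now reads $\varphi(p_{ab},G^0)=\gamma_a+\gamma_b$. The alternating sums around hexagons vanish, so $\varphi(\cdot,G^0)$ is constant by (G3). For the scaling field this constant is $-2$. After subtracting a multiple of that field, the constant is zero. By Lemma 4, subtracting a translation field then gives $G^0=0$.

Now $\gamma_a+\gamma_b=0$ on all guard edges. The pentagon forces $\gamma=0$ on the main part, and $\gamma$ alternates in sign on each additional hexagon. Such a map is a combination of the $\partial H_\tau/\partial\tau_l$. □

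### 3.4 The polynomial system

For a guard edge $ab$ with space $\Lambda_{ij}$ put
$$\Delta_{ab}^\eta(p)=\eta^2\big(A_{ij}-\tfrac12\big)m_{ab}-\eta^4e_{ij}.$$
Here $m_{ab}$ is a rational vector supported on the rows of $S$. We choose it so that $\lambda_{ab}m_{ab}\ne0$ and $\Phi-\Phi(p_{ab})+\Delta^\eta_{ab}$ has no zero for small $\eta\ne0$.

Such a vector exists. For fixed $\eta\ne0$, the second group of rows of $\Phi$ admits finitely many matrices $A$, each with $A_{ij}-\frac12=\pm\eta^2$. A zero then requires $m_{ab}$ to lie in one of finitely many polynomial images of $\mathbb R^\mu$ in $\mathbb R^{\mu+1}$. The semialgebraic set of bad pairs $(\eta,m_{ab})$ thus has measure zero. Its fibers over an open dense set of vectors $m_{ab}$ are therefore finite.

Let $L_Y(y)$ be the multilinear polynomial that equals $1$ at $y^Y$ and $0$ at all other $y^{Y'}$. For a function $M':\mathbb R\to\mathbb C$ define
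$$H[\tau,\eta,M']=H_\tau+\sum_{Y\text{ guard}}L_Y(y)\,\Delta_{ab}^\eta(p)+\sum_{Y\text{ machine}}L_Y(y)\big(M'(w)-M(\tau,w)\big).$$
In the first sum $ab$ is the edge spanned by $Y$. The last sum is added to the output rows. By the three cases in Sect. 3.3 and the choice of $K_1$, this map is zero-free whenever

- $\eta\ne0$ is small,
- $M'$ is zero-free, and
- $|M'(w)-M(\tau,w)|\le1$ for $|w|\le R+\mu$.

Let $D_1$ bound the degree in $z$ of all maps $H[\tau,\eta,M^{\eta'}(\tau,\cdot)]$, and let $N>2kD_1+k$ be odd. For a small rational $\eta_0>0$ we define
$$h(s,z)=\rho^2\,H\big[\tau^0,\eta,M^\eta(\tau^0,\cdot)\big](z/\rho),\qquad \rho=s^{2k},\quad\eta=\eta_0s^N.\tag{6}$$
This is a rational polynomial map $\mathbb R^n\to\mathbb R^n$, and $h(s,z)-Q(z)$ is divisible by $s^{k+1}$. It has no zero with $0<|s|\le1$, and $h(0,z)=Q(z)$. Its only zero in $B=[-1,1]^n$ is therefore the origin.

All requirements on $R,K_1,K,p_{ab},m_{ab}$ and $\eta_0$ are first-order statements over the reals and hence decidable [19]. Rational admissible values exist, so a search finds them. Thus $h$ is computable from $\Pi$ and $k$.

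## 4 Proof of undecidability

### 4.1 Removability for halting programs

**Proposition 6** *If $\Pi$ halts, then the zero of $h$ is $C^k$-removable.*

*Proof* Let $0<s_2<s_1$ be small. For $|s|\ge s_1$ put $\widetilde h(s,z)=h(\hat s,z)$, where
$$\hat s=\chi(|s|/s_1)\,s+\big(1-\chi(|s|/s_1)\big)s_2\operatorname{sign}s .$$
This map is zero-free and equals $h$ for $|s|\ge2s_1$. For $s_1\le|s|\le2s_1$, the $j$-th derivative of $\hat s$ is $O(s_1^{1-j})$, uniformly in $s_2$. Since $s^{k+1}$ divides $h-Q$, the map $\widetilde h$ is within $O(s_1)$ of $Q$ in $C^k$ on this range. The same bound holds for $h$ on $|s|\le2s_1$.

For $|s|\le s_1$ put $\sigma=s/s_1$, $\rho=s_2^{2k}$ and $\eta=\eta_0s_2^N$. Take the path $\tau(\sigma)$ and the corrected zero-free function $\widetilde M$ from Lemma 3(b), and set
$$\widetilde h(s,z)=\rho^2\,H\big[\tau(\sigma),\eta,\widetilde M(\sigma,\cdot)\big](z/\rho).$$
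This map is zero-free. Since $\Delta^\eta_{ab}$ is even in $\eta$, it equals $h(\pm s_2,z)$ near $s=\pm s_1$. The two definitions therefore join smoothly.

Without the correction of Lemma 3(b), the $C^k$-distance from $Q$ is $O(\rho+\eta\rho^{-D_1})$ for fixed $s_1$. This tends to zero with $s_2$. Once $s_1$ and $s_2$ are fixed, the contribution of the correction can be made arbitrarily small. Hence $\widetilde h$ can be taken arbitrarily close to $h$ in $C^k(B)$. □

### 4.2 Stability for non-halting programs

We first attach winding numbers to maps near $H_\tau$ by Lyapunov–Schmidt reduction.

Fix a closed ball $Z$ about the origin. For $|\tau|\le2$, its interior shall contain all points $z_Y$. It shall also contain, for one fixed machine set $Y$, the *machine curve*. This curve is parametrized by $w\in W$ and consists of the points with $y=y^Y$, $A=0$ and positive slack at which all rows of $H_\tau$ except the output rows vanish. Let $\|\cdot\|$ be the $C^1(Z)$-norm. All constants below are uniform in $|\tau|\le2$.

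Let $H'=H_\tau+\Delta$ be zero-free on $Z$, with $\|\Delta\|$ small. Along the machine curve, the non-output rows have an invertible Jacobian with respect to the variables other than $w$. The corresponding rows of $H'$ thus vanish on a nearby curve. On that curve, the output rows define a zero-free function $M_{H'}:W\to\mathbb C$ with
$$|M_{H'}-M(\tau,\cdot)|\le C\|\Delta\|.\tag{7}$$

Next consider a guard set $Y$ with edge $ab$ and space $\Lambda_{ij}$. The vectors $e_{ij}$ and $m_{ab}$ span a complement of the image of $DH_\tau(z_Y)$. Fix a small $t_0>0$. For $|t|\le t_0$, the implicit function theorem yields a unique small solution $(v,\phi_1,\phi_2)$ of
$$H'(z_Y+tE_{ij}+v)=\phi_1e_{ij}+\phi_2m_{ab}\tag{8}$$
in which $v$ has no $E_{ij}$-component. By (3), we have $v(t)=O(\|\Delta\|)$ and $\phi(t)=(t^2,0)+O(\|\Delta\|)$.

The curve $\phi$ avoids the origin, and its endpoints lie in the right half-plane. Closing it by a segment defines the *winding number at $Y$*. This number is constant under continuous changes of $(H',\tau)$, as long as $H'$ remains zero-free and $\|\Delta\|$ remains small. For $H'=H[\tau,\eta,M']$ we have exactly $\phi(t)=(t^2-\eta^4,\eta^2t)$, and the winding number is nonzero.

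**Lemma 7** *There are $\delta_1,C>0$ with the following property. Let $H'=H_\tau+G+E$ be zero-free on $Z$, with $G$ affine and normalized and $\|G+E\|\le\delta_1$. If the winding numbers at all guard sets are nonzero, then $\|G+E\|\le C\|E\|$.*

*Proof* Put $\Delta=G+E$. For each guard set, the curve $\phi$ meets the negative real axis at some $t$. There we have $\phi_2=0$, and $\phi_1<0$ gives $t^2=O(\|\Delta\|)$. Now apply $\omega_Y$ to (8). This covector annihilates $e_{ij}$ and the image of $DH_\tau(z_Y)$, so
$$0=\omega_Y\Delta(z_Y)+O\big(|t|\,\|\Delta\|+\|\Delta\|^2\big).$$
Thus $|\omega_Y\Delta(z_Y)|=O(\|\Delta\|^{3/2})$. Lemma 5 and compactness give $\|G\|\le C'\max_Y|\omega_YG(z_Y)|$. Consequently,
$$\|\Delta\|\le C''\big(\|E\|+\|\Delta\|^{3/2}\big).$$
For small $\delta_1$ the last term can be absorbed into the left side. □

**Proposition 8** *If $\Pi$ does not halt, then the zero of $h$ is $C^2$-stable.*

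*Proof* Choose $\delta\le\delta_1$ so small that the reductions above are defined for $\|\Delta\|\le\delta$ and the bound in (7) is at most $\delta_0$. Next choose $\varepsilon>0$ small relative to $\delta$. Then choose a small $s_0>0$ such that $h$ is within $\varepsilon$ of $Q$ in $C^2$ for $|s|\le s_0$.

Suppose that there are zero-free maps arbitrarily close to $h$ in $C^2(B)$. Let $\widetilde h$ be one whose distance from $h$ is sufficiently small, depending on $\varepsilon$ and $s_0$. We show that $\Pi$ halts.

*Step 1: Rescaling.* For $|s|\le s_0$, the map $z\mapsto\ell(D_z\widetilde h(s,z))$ is within $O(\varepsilon)$ of the identity in $C^1$. It therefore has a unique zero $\zeta(s)=O(\varepsilon)$, which depends continuously on $s$. Put
$$\rho(s)=-\frac{\partial\widetilde h_{a_0}}{\partial y_{a_0}}(s,\zeta(s))=O(\varepsilon).$$
Where $\rho(s)>0$, define $H^s$ and $\tau(s)$ by
$$H^s(z)=\rho(s)^{-2}\,\widetilde h\big(s,\zeta(s)+\rho(s)z\big),\qquad 1+\frac{\tau_l(s)}K=-\frac{\partial H^s_{a_l}}{\partial y_{a_l}}(0).$$
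This rescaling does not change the size of second derivatives. If $|\tau(s)|\le2$, Taylor expansion at $z=0$ hence gives
$$H^s=H_{\tau(s)}+G+E,\qquad G\text{ affine and normalized},\qquad\|E\|=O(\varepsilon),\tag{9}$$
however small $\rho(s)$ is.

*Step 2: The two ends.* Put $\eta=\eta_0s_0^N$. By (6), rescaling $h(\pm s_0,\cdot)$ with center $0$ and scale $s_0^{2k}$ gives
$$H^\pm=H\big[\tau^0,\eta,M^{\pm\eta}(\tau^0,\cdot)\big]=H_{\tau^0}+O(\eta).$$
For $\widetilde h$ close to $h$, the triple $(\zeta/s_0^{2k},\rho/s_0^{2k},\tau)$ at $\pm s_0$ is therefore within $O(\eta)$ of $(0,1,\tau^0)$. Interpolate linearly between these triples and between $\widetilde h$ and $h$. This joins $H^{\pm s_0}$ to $H^\pm$ through zero-free maps $H'$ with $\pi(\tau)<\pi_0$ and $\|H'-H_\tau\|<\delta$. We attach these two paths to the ends of $s\mapsto H^s$.

*Step 3: Continuation.* We claim that, for all $|s|\le s_0$,
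$$\rho(s)>0,\qquad\pi(\tau(s))<\pi_0,\qquad\|H^s-H_{\tau(s)}\|<\delta.\tag{10}$$
These conditions hold at $-s_0$, and the second one implies $|\tau(s)|<2$. Suppose that they first fail at $s^*$.

For $s<s^*$ we have $|\widetilde h(s,\zeta(s))|=O(\rho(s)^2)$. Since $\widetilde h$ is zero-free, it follows that $\rho(s^*)>0$. The other two inequalities thus hold weakly at $s^*$.

The winding numbers at the guard sets are nonzero for $H^-$, and hence also for $H^{s^*}$. Lemma 7 and (9) give $\|H^{s^*}-H_{\tau(s^*)}\|=O(\varepsilon)<\delta$. By (7), Lemma 3(a) applies to the functions $M_{H'}$ along the path and gives $\pi(\tau(s^*))<\pi_0$. This contradiction proves (10).

Lemma 3(a) now applies to the entire path from $H^-$ to $H^+$. Its reduced functions start at $M^{-\eta}(\tau^0,\cdot)$ and end at $M^{\eta}(\tau^0,\cdot)$. Therefore $\Pi$ halts. □

### 4.3 Consequences for termination

**Theorem 9** *Let $k\ge2$ be an integer. From a two-counter program $\Pi$ one can compute a dimension $n$ and a rational polynomial map $h:\mathbb R^n\to\mathbb R^n$ whose only zero in $[-1,1]^n$ is the origin, such that*

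- *the zero is $C^k$-removable if $\Pi$ halts;*
- *the zero is $C^2$-stable if $\Pi$ does not halt.*

*In particular, with $n$ as part of the input, $C^k$-stability of the unique zero of such a map is undecidable, and it is not even semi-decidable.*

*Proof* Combine Sect. 3.4 with Propositions 6 and 8. A semi-decision procedure for $C^k$-stability would enumerate the non-halting programs. □

**Corollary 10** *Let $k\ge2$ be an integer and consider any valid method of order $k$ that accepts problems of all dimensions. There are infinitely many rational polynomial problems*
$$\min_{x\in[-1,1]^n}x_1\quad\text{s.t.}\quad h(x)=0$$
*with $m=n$ and a single, $C^2$-stable feasible point, on which the method, run with the interval enclosures of Sect. 2.1, never reports a finite upper bound. For each of these problems, some valid method of order two terminates for every positive optimality tolerance.*

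*Proof* Run the method on the maps of Theorem 9. The programs for which it reports a finite upper bound form a recursively enumerable set. By Lemma 1, none of them halts. If only finitely many of the maps belonging to non-halting programs were missed, the non-halting programs would be recursively enumerable. This proves the first assertion.

Now fix one missed map $h$ and a rational $\varepsilon>0$ such that every map within $C^2$-distance $\varepsilon$ of $h$ has a zero in $B$. Consider a method that refines $B$ uniformly and discards boxes on which an enclosure excludes a zero. On inputs with the same box and dimensions and with $I=\emptyset$, it also tries to verify from the enclosures that the constraint map is within $C^2$-distance $\varepsilon$ of $h$.

Once this verification succeeds, one of the remaining boxes contains a feasible point. The largest upper bound for $f$ on these boxes is then a valid upper bound for $v^*$. On the given problem, the verification succeeds after finitely many refinements and the remaining boxes shrink to the origin. Hence lower and upper bounds both converge to $v^*$. □

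Running the two methods of Corollary 10 side by side gives a valid method of order $k$ that solves strictly more problems than the given one. There is thus no maximal valid method of any order $k\ge2$.

## 5 Discussion of the assumptions

*The order $k$.* For $k\le1$, a unique zero in the interior of $B$ is $C^k$-stable if and only if its degree is nonzero, and the degree is computable [8]. For $k=0$ this is classical. For $k=1$ it is the subject of [2, 18], and we include the short argument.

A zero of nonzero degree is stable. At a zero of degree zero, local $C^1$ coordinates give $h(u,v)=(u,g(u,v))$ with $Dg(0)=0$, where $g(0,\cdot)$ has degree zero. By Hopf's theorem [15], for small $\varrho$ there is a zero-free $C^1$ map $\Theta$ on $|v|\le2\varrho$ that equals $g(0,v)$ for $|v|\ge\varrho$. With $\chi_\varrho=\chi(|(u,v)|/\varrho)$, replace $g$ by
$$\chi_\varrho\, g+\varepsilon(1-\chi_\varrho)\,\Theta(v).$$
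This removes the zero. The change is $C^1$-small if first $\varrho$ and then $\varepsilon$ is small. Undecidability therefore begins exactly at $k=2$.

*Equality constraints.* For $m=0$, the largest minimal value under perturbations of size $\delta$ is attained by adding $\delta$ to $f$ and to all $g_i$, whatever the order $k$. Stability then means that the minimal values of the restricted problems converge to $v^*$. This is the property established in [13, Lemma 1] and exploited by the algorithm of that article. Corollary 10 shows that no enclosure-based analogue for equality constraints covers all $C^2$-stable problems.

*Regularity and access to the data.* The Jacobian of our constraint map vanishes at the feasible point, so there is no conflict with the convergence results in [9, 10]. An algorithm with exact access to the coefficients can decide feasibility by [19]. Corollary 10 does not apply to such an algorithm, but by Theorem 9 it still cannot decide stability.

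## 6 Conclusions

For an isolated solution of a square system, the degree describes exactly what can be verified from enclosures of function values and first derivatives. We have shown that no computable description exists once second derivatives are available, even for rational polynomials. Stability of the minimal value remains necessary for termination, but it is not sufficient for any single enclosure-based algorithm that works in all dimensions. Convergence theorems for such algorithms must assume more, for instance a constraint qualification or a nonzero degree.

Two questions remain open here. The dimension in our construction grows with the program, and we do not know whether Theorem 9 holds for polynomial maps in one fixed dimension. The construction also depends on $k$, so it does not cover methods that may request derivatives of unbounded order.

## References

1. Adjiman, C.S., Dallwig, S., Floudas, C.A., Neumaier, A.: A global optimization method, αBB, for general twice-differentiable constrained NLPs: I. Theoretical advances. Comput. Chem. Eng. **22**, 1137–1158 (1998)
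2. Anker, D.: On removing isolated zeroes of vector fields by perturbation. Nonlinear Anal. **8** (1984)
3. Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L., Wagner, U.: Extendability of continuous maps is undecidable. Discrete Comput. Geom. **51**, 24–66 (2014)
4. Coffman, A., Lebl, J.: Removing isolated zeroes by homotopy. arXiv:1712.01787
5. Conway, J.H.: Unpredictable iterations. In: Proceedings of the 1972 Number Theory Conference, pp. 49–52. University of Colorado, Boulder (1972)
6. Domes, F., Neumaier, A.: Rigorous verification of feasibility. J. Global Optim. **61**, 255–278 (2015)
7. Franek, P., Krčál, M.: Robust satisfiability of systems of equations. J. ACM **62**(4) (2015). arXiv:1402.0858
8. Franek, P., Ratschan, S., Zgliczynski, P.: Quasi-decidability of a fragment of the first-order theory of real numbers. J. Autom. Reason. **57**, 157–185 (2016). arXiv:1309.6280
9. Füllner, C., Kirst, P., Otto, H., Rebennack, S.: Feasibility verification and upper bound computation in global minimization using approximate active index sets. INFORMS J. Comput. (2024). doi:10.1287/ijoc.2023.0162
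10. Füllner, C., Kirst, P., Stein, O.: Convergent upper bounds in global minimization with nonlinear equality constraints. Math. Program. **187**, 617–651 (2021)
11. Kapovich, M., Millson, J.J.: Universality theorems for configuration spaces of planar linkages. Topology **41**, 1051–1107 (2002)
12. Kearfott, R.B.: On proving existence of feasible points in equality constrained optimization problems. Math. Program. **83**, 89–100 (1998)
13. Kirst, P., Füllner, C.: On the use of restriction of the right-hand side in spatial branch-and-bound algorithms to ensure termination. Comput. Optim. Appl. **90**, 691–720 (2025)
14. Kirst, P., Stein, O., Steuermann, P.: Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints. TOP **23**, 591–616 (2015)
15. Milnor, J.W.: Topology from the Differentiable Viewpoint. University Press of Virginia, Charlottesville (1965)
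16. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)
17. Post, E.L.: Recursive unsolvability of a problem of Thue. J. Symb. Log. **12**, 1–11 (1947)
18. Simon, C.P., Titus, C.J.: Removing index-zero singularities with $C^1$ perturbations. In: Dynamical Systems, Warwick 1974. Lecture Notes in Mathematics, vol. 468. Springer, Berlin (1975)
19. Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press, Berkeley (1951)
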